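\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{An elementary proof of dimension-independent learning rates\\ for $RBV^2$ decision boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lerma-Pineda, Petersen, Frieder, and Lukasiewicz showed that ReLU networks approximate and learn classifiers with $RBV^2$ decision boundaries without the curse of dimensionality. We give a short proof of their results. Known proofs of the underlying uniform approximation rate go through packing theorems for set systems and partial colorings. We replace the former by the monotonicity of the gradient of a convex function, and the latter by an independent sample conditioned on a single event. The learning rate then follows from a direct exponential moment bound. Apart from the integral representation of $RBV^2$ functions, we quote only the inequalities of Hoeffding and Bernstein.
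\end{abstract}

\section{Introduction}

Classification problems often have many input variables, so one would like to know when a neural network (NN) can be trained at a rate whose exponent stays away from zero as the dimension grows. A standard model is the \emph{horizon function}
\[
 h(x)=\one_{x_i\le f(x^{[i]})},
\]
where $x$ lies in the closed Euclidean unit ball $B_1^d$ and $x^{[i]}$ is $x$ with its $i$-th coordinate deleted. The difficulty of learning $h$ is governed by the regularity of $f$.

Lerma-Pineda, Petersen, Frieder, and Lukasiewicz \cite{LPFL} treat the case $f\in RBV^2$, in which $f$ is, up to an affine term, an integral of ReLU neurons against a finite signed measure. They show that empirical hinge risk minimization on $m$ samples has risk $\mathcal O(m^{-(d+3)/(3d+3)+\kappa})$ for every $\kappa>0$. Their argument imports two substantial results: Matou\v sek's theorem on approximation by zonotopes \cite{Mat} and a general theorem on hinge risk minimizers \cite{KOK,PV}. In this note we prove their results without using either of these or any substitute for them.

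\subsection{Our contribution}

We write $\gamma_n\coloneqq (n+3)/(2n)$. Subscripts on $\lesssim$ list the parameters on which the implied constant depends. The three results below are Proposition 3.9, Theorem 4.3, and Theorem 4.5 of \cite{LPFL}. The printed statements need some corrections, the main one being a hypothesis on the data distribution that the proof in \cite{LPFL} uses but the statement omits. Remark \ref{rem:compare} explains each of them.

\paragraph*{Uniform approximation of the boundary:}
Nearly all of the difficulty lies in the following statement, which we prove as Proposition \ref{prop:main}.

\begin{proposition}\label{prop:intro}
For $n,N\in\N$ and $f\in RBV^2(B_1^n)$, there is a sum $f_N$ of $N$ ReLU neurons and an affine function, with all parameters bounded by $\max\{1,\|f\|_{RBV^2}\}$, such that
$\|f-f_N\|_{\infty}\lesssim_n\|f\|_{RBV^2}N^{-\gamma_n}$.
\end{proposition}

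The proof has three steps.
\begin{enumerate}
\item A positive mixture $F$ of neurons is convex. We pull back a grid of mesh $\delta$ under the map $x\mapsto x+\nabla F(x)$. On each of the resulting $\mathcal O(\delta^{-n})$ cells, a single inner product shows that the neurons are affine up to a mean square error $\mathcal O(\delta^3)$.
\item We draw $N$ neurons independently. By the first step and the pigeonhole principle, there is an event of probability at least $e^{-N/128}$ on which all the sampled networks agree up to $\mathcal O(N^{-\gamma_n})$.
\item Conditioning on an event of this size moves the mean of the sample by at most $1/8$ in total variation. So $N$ neurons account for $f$ except for a residual with one eighth of the mass, and induction takes care of the residual.
\end{enumerate}

\paragraph*{Approximation of the classifier:}
Composing $f_N(x^{[i]})-x_i$ with a steep ramp gives a NN that equals $h$ outside a thin tube around the decision boundary. This is Theorem \ref{thm:horizon}. Here we keep the construction of \cite{CPV,LPFL}, which is already simple.

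\paragraph*{The learning rate:}
The main theorem is stated with explicit network sizes as Theorem \ref{thm:learn}. In short, it reads as follows.

\begin{theorem}\label{thm:intro}
Let $d\ge2$, let $h$ be a horizon function with $\|f\|_{RBV^2}\le q$, and suppose that the data distribution gives mass at most $C\epsilon$ to every tube of width $\epsilon$. Then every empirical hinge risk minimizer over a suitable set of NNs with two hidden layers and $\mathcal O(m^{2d/(3d+3)})$ weights has expected misclassification probability $\lesssim_{d,q,C} m^{-\frac{d+3}{3d+3}}\log(2m)$.
\end{theorem}

\subsection{Related work}

\paragraph*{Earlier proofs of the uniform rate:}
Independent sampling of neurons goes back to Maurey \cite{Pis} and Barron \cite{Bar}, and gives the exponent $1/2$. The exponent $\gamma_n$ for general $n$ is due to Matou\v sek \cite{Mat}, with a logarithmic loss for $n=2,3$. It was carried over to NNs in \cite{Bach,PN}. The closest work to ours, and the simplest earlier proof that we know, is that of Siegel \cite{Sie}, which removes this loss and is still the reference for the uniform rate in recent work such as \cite{YS}.

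Siegel first discretizes the measure. He then builds nets from a VC-dimension bound and Haussler's packing theorem \cite{Hau}, and removes a fixed fraction of the atoms at a time by a discrepancy argument. We retain the multiscale expansion of \cite{Mat,Sie}, but need no discretization, VC theory, packing theorem, or coloring. Siegel's theorem also covers derivatives and powers of the ReLU, which we do not consider.

\paragraph*{Origin of the tools:}
The map $x\mapsto x+\nabla F(x)$ is Minty's parametrization of a monotone graph \cite{Min}. Taking a net in such coordinates is how Dudley \cite{Dud} and Bronshtein and Ivanov \cite{BI} approximate convex bodies by polytopes. Rounding linear functionals and applying the pigeonhole principle is the idea behind the entropy method of Beck \cite{Beck} and Spencer \cite{Spe}. That conditioning on a not too small event changes the mean of an empirical measure only a little is a principle due to Csisz\'ar \cite{Csi}. We have not seen Steps 1 and 3 above used for the present problem.

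\paragraph*{Learning of horizon functions:}
Tube compatibility was introduced in \cite{CPV}. The estimation bound of \cite{LPFL} follows \cite{PV}, which rests on \cite{KOK}. Because the labels are noiseless, the standard argument for a finite class of nonnegative losses suffices, and we give it in full.

\subsection{Structure of the paper}
Section \ref{sec:nn} fixes the notation for NNs. Section \ref{sec:approx} proves the uniform approximation rate, and Section \ref{sec:learn} deduces the two results on horizon functions.

\section{Neural networks}\label{sec:nn}

The ReLU $\varrho(t)=\max\{0,t\}$ is applied to vectors entry by entry.

\begin{definition}
A \emph{NN with two hidden layers} and \emph{architecture} $(d,N_1,N_2,1)$ is a function
\[
 \Phi(x)=A_3\,\varrho\bigl(A_2\,\varrho(A_1x+b_1)+b_2\bigr)+b_3,\qquad x\in\R^d,
\]
with $A_1\in\R^{N_1\times d}$, $A_2\in\R^{N_2\times N_1}$, and $A_3\in\R^{1\times N_2}$. Its \emph{weights} are the entries of the $A_\ell$ and $b_\ell$. The set $\NN(d,N,W,B)$ consists of all such functions with $N_1,N_2\le N$ and at most $W$ nonzero weights, each of modulus at most $B$. Its members that map $[0,1]^d$ into $[0,1]$ form the set $\NN_*(d,N,W,B)$.
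\end{definition}

\section{Uniform approximation of \texorpdfstring{$RBV^2$}{RBV2} functions}\label{sec:approx}

In this section $n\in\N$ is fixed, $\gamma\coloneqq\gamma_n\le2$, and $\|\cdot\|_\infty$ is the supremum norm on $B_1^n$. We write $|x|$ for the Euclidean norm of a vector and $\|\mu\|$ for the total variation norm of a signed measure. Unmarked implied constants depend only on $n$.

\subsection{The space \texorpdfstring{$RBV^2$}{RBV2}}

For $g\colon\R^n\to\R$ of at most linear growth, let
$RTV^2(g)\coloneqq\frac{1}{2(2\pi)^{n-1}}\|\partial_t^2(-\partial_t^2)^{(n-1)/2}\mathcal Rg\|$, where $\mathcal R$ is the Radon transform and $t$ is its offset variable. For $f\colon B_1^n\to\R$, let $RTV^2(f)$ be the infimum of $RTV^2(g)$ over all extensions $g$ of $f$. The space $RBV^2(B_1^n)$ consists of the continuous functions for which
\[
 \|f\|_{RBV^2}\coloneqq RTV^2(f)+|f(0)|+\sum_{k=1}^n|f(e_k)-f(0)|
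\]
is finite; see \cite{PN}. We use this definition only through the following description. Put $\Theta\coloneqq\mathbb S^{n-1}\times[-1,1]$. For $\theta=(w,b)\in\Theta$ and a finite signed measure $\mu$ on $\Theta$, write
\[
 \theta(x)\coloneqq w^\top x-b,\qquad f_\mu(x)\coloneqq\int_\Theta\varrho(\theta(x))\,d\mu(\theta).
\]

\begin{lemma}[{\cite[Lemma 2 and the remark after it]{PN}}]\label{lem:rep}
Every $f\in RBV^2(B_1^n)$ can be written as $f(x)=f_\mu(x)+c^\top x+c_0$ with $c\in\R^n$, $c_0\in\R$, and $\|\mu\|=RTV^2(f)$.
\end{lemma}

\subsection{Approximation by shallow networks with bounded weights}

Our goal is the following precise form of Proposition \ref{prop:intro}.

\begin{proposition}\label{prop:main}
Let $f\in RBV^2(B_1^n)$ and $N\in\N$. There are $\theta_1,\dots,\theta_N\in\Theta$ and coefficients with $|v_k|,|c|,|c_0|\le\|f\|_{RBV^2}$ such that
\[
 f_N(x)\coloneqq\sum_{k=1}^Nv_k\varrho(\theta_k(x))+c^\top x+c_0
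 \qquad\text{satisfies}\qquad
 \|f-f_N\|_\infty\lesssim\|f\|_{RBV^2}\,N^{-\frac{n+3}{2n}}.
\]
\end{proposition}

We prepare the proof with two lemmas. The first contains all of the geometry.

\begin{lemma}\label{lem:cells}
Let $\nu$ be a probability measure on $\Theta$. There are successively finer partitions $\mathcal Q_0,\mathcal Q_1,\dots$ of $B_1^n$ with $\#\mathcal Q_j\lesssim2^{jn}$, and functions $T_j(x,\theta)$ that are affine in $x$ on each cell of $\mathcal Q_j$, such that for all $x\in B_1^n$
\begin{equation}\label{eq:cells}
 \sup_{\theta\in\Theta}|\varrho(\theta(x))-T_j(x,\theta)|\lesssim2^{-j},
 \qquad
 \int|\varrho(\theta(x))-T_j(x,\theta)|^2\,d\nu(\theta)\lesssim2^{-3j}.
\end{equation}
\end{lemma}

\begin{proof}
Define $G\colon B_1^n\to[-2,2]^n$ by
\[
 G(x)\coloneqq x+\int\one_{\theta(x)>0}\,w\,d\nu(\theta).
\]
Let $\mathcal Q_j$ consist of the nonempty preimages under $G$ of the half-open dyadic cubes of side $2^{-j}$. In each cell fix a point $y$, and set $T_j(x,\theta)\coloneqq\one_{\theta(y)>0}\,\theta(x)$ for $x$ in that cell.

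The error $r(\theta)\coloneqq\varrho(\theta(x))-T_j(x,\theta)$ equals $|\theta(x)|$ if exactly one of $\theta(x),\theta(y)$ is positive, and it vanishes otherwise. Hence
\[
 0\le r(\theta)\le\bigl(\one_{\theta(x)>0}-\one_{\theta(y)>0}\bigr)\,w^\top(x-y)\le|x-y|.
\]
We integrate the middle inequality. With $\delta\coloneqq\sqrt n\,2^{-j}\ge|G(x)-G(y)|$, this gives
\[
 |x-y|^2+\int r\,d\nu\le\langle G(x)-G(y),x-y\rangle\le\delta\,|x-y|.
\]
Thus $r\le|x-y|\le\delta$ and $\int r\,d\nu\le\delta^2$, and therefore $\int r^2\,d\nu\le\delta^3$.
\end{proof}

The second lemma is a pigeonhole principle.

\begin{lemma}\label{lem:pigeon}
Let $Z=(Z_k)_k$ be a countable family of integer-valued random variables such that $A\coloneqq\sum_k(\EE|Z_k|)^{1/2}<\infty$. Then $Z$ takes some value with probability at least $e^{-3A}$.
\end{lemma}

\begin{proof}
We may assume that $\eta_k\coloneqq(\EE|Z_k|)^{1/2}>0$ for all $k$. Since $\EE\sum_k|Z_k|\le A^2$, almost surely $Z$ lies in the countable set of finitely supported integer sequences. Let $p_*$ be the largest probability of a single value. By Jensen's inequality,
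\[
 e^{-A}\le\EE\exp\Bigl(-\sum_k\frac{|Z_k|}{\eta_k}\Bigr)
 \le p_*\prod_k\sum_{z\in\Z}e^{-|z|/\eta_k}
 \le p_*\prod_k(1+2\eta_k)\le p_*e^{2A}.\qedhere
\]
\end{proof}

We also need two textbook inequalities \cite[Chapter 2]{BLM}. Let $\xi_1,\dots,\xi_N$ be independent and identically distributed with $|\xi_k|\le M$ and $\EE\xi_k^2\le\sigma^2$, and put $X\coloneqq\frac1N\sum_k(\xi_k-\EE\xi_k)$. Hoeffding's lemma and Bernstein's inequality (after integrating its tail bound) state that
\begin{align}
 \EE e^{tNX}&\le e^{t^2M^2N/2} &&\text{for } t\in\R,\label{eq:hoeffding}\\
 (\EE|X|^p)^{1/p}&\lesssim_p\sigma N^{-1/2}+MN^{-1} &&\text{for } p\ge1.\label{eq:bernstein}
\end{align}

We can now obtain the desired rate, not yet for $\mu$ itself, but for a measure close to it.

\begin{theorem}\label{thm:sample}
Let $\mu$ be a signed measure on $\Theta$ with $\|\mu\|=1$, and let $N\in\N$. There are a signed measure $\bar\mu$ and a signed measure of the form $\hat\mu=\frac1N\sum_{k=1}^N\pm\delta_{\theta_k}$ such that
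\[
 \|\mu-\bar\mu\|\le\tfrac18
 \qquad\text{and}\qquad
 \|f_{\bar\mu}-f_{\hat\mu}\|_\infty\le C_0N^{-\gamma},
\]
where $C_0$ depends only on $n$.
\end{theorem}

\begin{proof}
Write $d\mu=s\,d\nu$ with $\nu=|\mu|$ and $s\colon\Theta\to\{\pm1\}$. Draw $\theta_1,\dots,\theta_N$ independently from $\nu$ and put $\hat\mu\coloneqq\frac1N\sum_ks(\theta_k)\delta_{\theta_k}$, so that $\EE\hat\mu=\mu$.

\emph{Step 1: Splitting the error into scales.}
Take $\mathcal Q_j$ and $T_j$ from Lemma \ref{lem:cells}, and let $T_{-1}\coloneqq0$. Then
\[
 f_{\hat\mu}-f_\mu=\sum_{j\ge0}X_j,
 \qquad
 X_j(x)\coloneqq\int(T_j-T_{j-1})(x,\theta)\,d(\hat\mu-\mu)(\theta),
\]
and $X_j$ is affine on each cell of $\mathcal Q_j$. Put $t_j\coloneqq2^jN^{-1/n}$ and $p\coloneqq4n+4$. By \eqref{eq:cells}, \eqref{eq:bernstein}, and $1+1/n\ge\gamma$, we have for every $x$
\begin{equation}\label{eq:moment}
 (\EE|X_j(x)|^p)^{1/p}\lesssim2^{-3j/2}N^{-1/2}+2^{-j}N^{-1}\le N^{-\gamma}\bigl(t_j^{-3/2}+t_j^{-1}\bigr).
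\end{equation}

In each cell of $\mathcal Q_j$, choose points that span a simplex whose volume, measured in the affine hull of the cell, is at least half the supremum over all such choices. The barycentric coordinates of any point of the cell are signed ratios of such volumes, so they have modulus at most $2$. The set $Y_j$ of all chosen points therefore satisfies $\#Y_j\lesssim2^{jn}=Nt_j^n$, and
\begin{equation}\label{eq:test}
 \|a\|_\infty\le2(n+1)\max_{y\in Y_j}|a(y)|
 \quad\text{whenever $a$ is affine on each cell of $\mathcal Q_j$.}
\end{equation}

\emph{Step 2: Choosing an event.}
Let $K\ge1$ and $\Delta_j\coloneqq KN^{-\gamma}\min\{t_j^{1/4},t_j^{-1/2}\}$. Since $t_{j+1}=2t_j$, we have $\sum_j\Delta_j\lesssim KN^{-\gamma}$. For $y\in Y_j$, let $Z_{j,y}$ be $X_j(y)/\Delta_j$ rounded toward zero to an integer. Then $|Z_{j,y}|$ is bounded both by $|X_j(y)/\Delta_j|$ and by its $p$-th power. We use the first bound if $t_j\le1$ and the second if $t_j>1$, and obtain from \eqref{eq:moment} that
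\[
 \EE|Z_{j,y}|\lesssim K^{-1}t_j^{-7/4}\quad(t_j\le1),
 \qquad
 \EE|Z_{j,y}|\lesssim K^{-1}t_j^{-2n-2}\quad(t_j>1).
\]
Consequently,
\[
 \sum_{j\ge0}\sum_{y\in Y_j}(\EE|Z_{j,y}|)^{1/2}
 \lesssim\frac N{\sqrt K}\Bigl(\sum_{t_j\le1}t_j^{\,n-7/8}+\sum_{t_j>1}t_j^{-1}\Bigr)
 \lesssim\frac N{\sqrt K}.
\]
Fix $K=K(n)$ so large that the left-hand side is at most $N/384$. Lemma \ref{lem:pigeon} provides an event $E$ with $\PP(E)\ge e^{-N/128}$ on which every $Z_{j,y}$ is constant. On $E$, each $X_j(y)$ with $y\in Y_j$ varies by at most $2\Delta_j$. By \eqref{eq:test}, any two outcomes $\hat\mu,\hat\mu'$ in $E$ thus satisfy
\begin{equation}\label{eq:diam}
 \|f_{\hat\mu}-f_{\hat\mu'}\|_\infty\le4(n+1)\sum_j\Delta_j\le C_0N^{-\gamma}.
\end{equation}

\emph{Step 3: Conditioning.}
Let $\bar\mu\coloneqq\EE[\hat\mu\mid E]$. Averaging \eqref{eq:diam} over $\hat\mu'$ shows that $\|f_{\hat\mu}-f_{\bar\mu}\|_\infty\le C_0N^{-\gamma}$ for every outcome $\hat\mu$ in $E$. For measurable $u\colon\Theta\to[-1,1]$, Jensen's inequality and \eqref{eq:hoeffding} give
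\[
 \exp\Bigl(\frac N8\int u\,d(\bar\mu-\mu)\Bigr)
 \le\frac1{\PP(E)}\,\EE\exp\Bigl(\frac N8\int u\,d(\hat\mu-\mu)\Bigr)
 \le e^{N/128}e^{N/128}=e^{N/64}.
\]
Hence $\int u\,d(\bar\mu-\mu)\le1/8$ for all such $u$, which means that $\|\bar\mu-\mu\|\le1/8$.
\end{proof}

The residual $\mu-\bar\mu$ is handled by induction.

\begin{corollary}\label{cor:sparse}
For every finite signed measure $\mu$ on $\Theta$ and every $N\in\N$, there is $\mu_N=\sum_{k=1}^Nv_k\delta_{\theta_k}$ with $|v_k|\le\|\mu\|$ and $\|f_\mu-f_{\mu_N}\|_\infty\lesssim\|\mu\|N^{-\gamma}$.
\end{corollary}

\begin{proof}
Zero coefficients are allowed, so it suffices to treat powers of two. For these we prove the bound with the constant $C_1\coloneqq\max\{2,8C_0\}$. For $N=1$, take $\mu_1=0$. Assume the claim for $N$ and all measures, and normalize $\|\mu\|=1$. With $\hat\mu$ and $\bar\mu$ from Theorem \ref{thm:sample}, put $\mu_{2N}\coloneqq\hat\mu+(\mu-\bar\mu)_N$. This is a sum of $2N$ point masses with coefficients in $[-1,1]$. Since $\gamma\le2$,
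\[
 \|f_\mu-f_{\mu_{2N}}\|_\infty\le\Bigl(C_0+\frac{C_1}8\Bigr)N^{-\gamma}\le\frac{C_1}4N^{-\gamma}\le C_1(2N)^{-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Apply Corollary \ref{cor:sparse} to the measure from Lemma \ref{lem:rep}, and keep the affine part. It remains to bound $c_0$ and $c$. We have $|c_0|\le|f(0)|+\|\mu\|\le\|f\|_{RBV^2}$. Moreover,
\[
 c^\top e_k=f(e_k)-f(0)-\int\bigl(\varrho(w^\top e_k-b)-\varrho(-b)\bigr)\,d\mu(w,b).
\]
The integrand has modulus at most $|w^\top e_k|$, and $|w|=1$. Hence $|c|\le\sum_k|f(e_k)-f(0)|+\|\mu\|\le\|f\|_{RBV^2}$.
\end{proof}

\section{Approximation and learning of horizon functions}\label{sec:learn}

From now on $d\ge2$ and $q>0$. We apply Proposition \ref{prop:main} with $n=d-1$. Note that $\gamma_{d-1}>\gamma_d$.

\begin{definition}
The set $\mathcal H_q$ consists of the functions $h(x)=\one_{x_i\le f(x^{[i]})}$ on $B_1^d$, where $1\le i\le d$ and $f\in RBV^2(B_1^{d-1})$ with $\|f\|_{RBV^2}\le q$.
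\end{definition}

\begin{definition}[\cite{CPV}]
Let $\alpha\in(0,1]$ and $C>0$. A finite Borel measure $\lambda$ on $\R^d$ is \emph{$(\alpha,C)$-tube compatible} if
$\lambda(\{x:|x_i-g(x^{[i]})|\le\epsilon\})\le C\epsilon^\alpha$
for all measurable $g\colon\R^{d-1}\to\R$, all $i$, and all $\epsilon\in(0,1]$.
\end{definition}

By Fubini's theorem, every measure with a bounded density on $B_1^d$ is tube compatible with $\alpha=1$.

\begin{theorem}\label{thm:horizon}
Let $h\in\mathcal H_q$, $N\in\N$, and $B\ge\max\{1,q\}$. There is a NN $I_N\colon\R^d\to[0,1]$ with architecture $(d,N+2,2,1)$ and at most $(d+2)N+2d+9$ nonzero weights, each of modulus at most $B$, such that every $(\alpha,C)$-tube compatible measure $\lambda$ satisfies
\begin{equation}\label{eq:horizon}
 \lambda(\{x\in B_1^d:I_N(x)\ne h(x)\})\lesssim_dC\bigl(qN^{-\gamma_{d-1}}+B^{-1}\bigr)^\alpha.
\end{equation}
In particular, for $B=\max\{1,q,N^{\gamma_d}/q\}$ the left-hand side is $\lesssim_dCq^\alpha N^{-\alpha\frac{d+3}{2d}}$.
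\end{theorem}

\begin{proof}
Write $h(x)=\one_{x_i\le f(x^{[i]})}$ and take $f_N$ from Proposition \ref{prop:main}. With $a(x)\coloneqq c^\top x^{[i]}+c_0-x_i$, we have
\[
 g(x)\coloneqq f_N(x^{[i]})-x_i=\sum_{k=1}^N\operatorname{sign}(v_k)\,\varrho\bigl(|v_k|\theta_k(x^{[i]})\bigr)+\varrho(a(x))-\varrho(-a(x)).
\]
Set $I_N\coloneqq\varrho(Bg)-\varrho(Bg-1)$. This NN has the stated range, architecture, and weight bound. Its three layers have at most $dN+2(d+1)$, $2(N+2)+1$, and $2$ nonzero weights, respectively.

We have $I_N=0$ where $g\le0$ and $I_N=1$ where $g\ge1/B$. So $I_N(x)\ne h(x)$ forces
\[
 |x_i-f(x^{[i]})|\le\epsilon\coloneqq\|f-f_N\|_\infty+B^{-1}\lesssim_dqN^{-\gamma_{d-1}}+B^{-1}.
\]
If $\epsilon\le1$, these points have measure at most $C\epsilon^\alpha$ by tube compatibility, applied to the extension of $f$ by zero. If $\epsilon>1$, the same bound holds because $\lambda(B_1^d)\le\lambda(\{|x_i|\le1\})\le C$.
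\end{proof}

\subsection{Bounds on the estimation error}

\begin{definition}
Let $\lambda$ be a probability measure on $B_1^d$ and let $h\colon B_1^d\to\{0,1\}$ be measurable. Let $S=(x_k,h(x_k))_{k=1}^m$, where the points $x_k$ are drawn independently from $\lambda$. The \emph{hinge loss} of a function $\Phi$ and its \emph{empirical hinge risk} are
\[
 L_\Phi(x)\coloneqq\max\bigl\{0,\,1-(2h(x)-1)(2\Phi(x)-1)\bigr\},
 \qquad
 \widehat{\mathcal E}_S(\Phi)\coloneqq\frac1m\sum_{k=1}^mL_\Phi(x_k).
\]
Its \emph{misclassification probability} is $\operatorname{err}(\Phi)\coloneqq\lambda(\{x:\one_{\Phi(x)\ge1/2}\ne h(x)\})$.
\end{definition}

As usual, minimizers of $\widehat{\mathcal E}_S$ are assumed to be chosen measurably in $S$.

\begin{lemma}\label{lem:erm}
Let $B\ge1$, and let $\mathcal F\subset\NN(d,N,W,B)$ contain a function $I$ with values in $[0,1]$. If $\Phi_S$ minimizes $\widehat{\mathcal E}_S$ over $\mathcal F$, then
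\[
 \EE\operatorname{err}(\Phi_S)\lesssim_d\lambda(\{I\ne h\})+\frac{W\log(2mWB)}m.
\]
\end{lemma}

\begin{proof}
We first pass to a finite set. Hidden neurons whose incoming weights and bias all vanish can be removed or added freely. So we may give each member of $\mathcal F$ the architecture $(d,W,W,1)$, which has at most $(d+5)W^2$ positions for weights. Round all weights toward zero to multiples of $\eta\coloneqq(3mW^3B^2)^{-1}$. On $B_1^d$, the outputs of layer $\ell$ are bounded by $(WB)^\ell$, and their largest change $\epsilon_\ell$ under rounding satisfies
\[
 \epsilon_0=0,\qquad \epsilon_\ell\le WB\epsilon_{\ell-1}+W\eta(WB)^{\ell-1}.
\]
Hence $\epsilon_3\le3W^3B^2\eta=1/m$. The set $\mathcal G$ of rounded NNs has at most $\bigl((d+5)W^2(2B/\eta+1)\bigr)^W$ elements, so $\log\#\mathcal G\lesssim_dW\log(2mWB)$.

Now put $\ell_\Phi\coloneqq\min\{1,L_\Phi\}$ and
\[
 U(\Phi)\coloneqq\frac12\int\ell_\Phi\,d\lambda-\frac1m\sum_{k=1}^m\ell_\Phi(x_k).
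\]
Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\EE e^{-\ell_\Phi(x_k)}\le\exp(-\frac12\int\ell_\Phi\,d\lambda)$. Thus $\EE e^{mU(\Phi)}\le1$ for each fixed $\Phi$, and Jensen's inequality gives $\EE\max_{\mathcal G}U\le(\log\#\mathcal G)/m$. As $U$ is $3$-Lipschitz for the supremum norm, it follows that $\EE U(\Phi_S)\le(3+\log\#\mathcal G)/m$.

Finally, $\ell_\Phi=1$ at every misclassified point. Therefore
\[
 \operatorname{err}(\Phi_S)\le\int\ell_{\Phi_S}\,d\lambda\le2U(\Phi_S)+2\widehat{\mathcal E}_S(\Phi_S)\le2U(\Phi_S)+2\widehat{\mathcal E}_S(I).
\]
We take expectations and use $L_I=2|I-h|\le2\cdot\one_{I\ne h}$.
\end{proof}

The main theorem now follows, with the network sizes of \cite[Theorem 4.5]{LPFL}.

\begin{theorem}\label{thm:learn}
Let $d\ge2$, $\kappa>0$, and $h\in\mathcal H_q$, and let $\lambda$ be a $(1,C)$-tube compatible probability measure on $B_1^d$. Put $\tau\coloneqq d+3$ and, for $m\in\N$,
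\begin{align*}
 \widetilde N&\coloneqq\bigl\lceil\tau m^{2d/(3d+3)}\bigr\rceil,&
 N&\coloneqq\widetilde N+d+3,\\
 W&\coloneqq(d+4)\widetilde N+3,&
 B&\coloneqq\bigl\lceil\max\{1,\sqrt2\,q\widetilde N^{\gamma_d}\}\bigr\rceil.
\end{align*}
If $\Phi_S$ minimizes $\widehat{\mathcal E}_S$ over $\NN_*(d,N,W,B)$ for a sample $S$ of size $m$, then
\[
 \EE\operatorname{err}(\Phi_S)\lesssim_{d,q,C}m^{-\frac{d+3}{3d+3}}\log(2m)\lesssim_\kappa m^{-\frac{d+3}{3d+3}+\kappa}.
\]
\end{theorem}

\begin{proof}
We have $B\ge\max\{1,q\}$, and $\widetilde N\ge d+3$ implies $W\ge(d+2)\widetilde N+2d+9$. So the NN $I_{\widetilde N}$ of Theorem \ref{thm:horizon} lies in $\NN_*(d,N,W,B)$. By Lemma \ref{lem:erm} and \eqref{eq:horizon},
\[
 \EE\operatorname{err}(\Phi_S)\lesssim_{d,q,C}\widetilde N^{-\gamma_d}+\frac{\widetilde N\log(2m)}m.
\]
Both $\widetilde N^{-\gamma_d}$ and $\widetilde N/m$ are $\lesssim_dm^{-(d+3)/(3d+3)}$.
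\end{proof}

\begin{remark}
These network sizes do not exploit the fact that $f$ has only $d-1$ variables. With $\widetilde N\coloneqq\lceil\tau m^{(2d-2)/(3d)}\rceil$ and with $\gamma_{d-1}$ in place of $\gamma_d$ in the definition of $B$, the same proof gives the faster rate $m^{-(d+2)/(3d)}\log(2m)$.
\end{remark}

\begin{remark}[Comparison with the statements in \cite{LPFL}]\label{rem:compare}
We do not need the normalization $f(0)=0$ or the restrictions $n\ge3$ and $d\ge4$. The other differences are the following.
\begin{enumerate}
\item Theorem 4.5 of \cite{LPFL} is printed for an arbitrary probability measure, but its proof applies the approximation bound for tube compatible measures with $\alpha=1$. Without such a hypothesis the statement is false. Indeed, let $\lambda$ be uniform on the points $\frac k{2m}e_1$, $1\le k\le2m$. Every labeling of these points comes from some $h\in\mathcal H_q$: take $i=d$, and let $f$ be a small multiple of a piecewise linear function of the first coordinate with $f(0)=0$. A sample misses at least half of the points. Averaging over all labelings shows that every learning rule has expected error at least $1/4$ for one of them.

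The implied constant must also depend on $C$ and $q$. For $C$, thicken the points slightly in the direction $e_d$. For $q$, use the uniform measure on $B_1^d$, and let $f=\pm2$ on most of each of $2m$ slabs of equal volume.

\item The depth parameter $2$ in the hypothesis set of that theorem is read here as two hidden layers. This is the depth of the approximant that its proof places in the hypothesis set.

\item Proposition 3.9 of \cite{LPFL} bounds all parameters by $5\|f\|_{RBV^2}$, which Proposition \ref{prop:main} gives whenever $\|f\|_{RBV^2}\ge1/5$. That bound cannot hold for arbitrarily small norms. For $f=tf_0$ and $t\to0$, the neurons would contribute only $\mathcal O(Nt^2)$. Then $f_0$ would lie within $\mathcal O(N^{-\gamma_n})$ of an affine function for every $N$, and so would be affine.

\item Theorem 4.3 of \cite{LPFL} bounds the weights by $\max\{1,\lceil\sqrt2\,qN^{\gamma_d}\rceil\}$. The last assertion of Theorem \ref{thm:horizon} gives this for $q\ge1$, and it gives the bound $\mathcal O(N^{\gamma_d})$ of \cite[Theorem 1.2]{LPFL} for every $q>0$. For $q<1$ the printed weight bound is still admissible in \eqref{eq:horizon}, with a constant depending on $q$. It cannot be combined with an error $\mathcal O(q^\alpha)$ as $q\to0$, because NNs of a fixed architecture with weights in $[-1,1]$ are uniformly Lipschitz.
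\end{enumerate}
\end{remark}

\end{document}
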